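\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title[Equivalent couplings]{Equivalent couplings:\\ from finite to countable additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\Omega_i,\mathcal{A}_i,\mu_i)$, $i=1,\ldots,n$, be arbitrary probability spaces and $P^*$ a probability measure on their product. Suppose each two-dimensional marginal of $P^*$ has a density with respect to some product measure. We prove that a $\sigma$-additive coupling of $\mu_1,\ldots,\mu_n$ equivalent to $P^*$ exists as soon as a finitely additive one does. This happens if and only if every event of positive $P^*$-probability has a positive superhedging price. The densities may vanish on any measurable set, and the couplings may be subject to conditional moment restrictions. Kantorovich duality for measurable costs is proved for the $\sigma$-additive equivalent couplings. As a consequence, we obtain a fundamental theorem of asset pricing with given marginals, in any dimension, for every Markov reference with transition densities. This answers a question of Rigo for such references, and examples show that neither densities nor the Markov property can be omitted from our results. We also characterize the existence of absolutely continuous couplings.
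\end{abstract}

\maketitle

\section{Introduction}

When is there a probability measure with given marginals and given null sets? The question arises in matrix scaling, in tomography and in entropic optimal transport. With a martingale constraint, it asks for an equivalent martingale measure which fits the prices of all European options.

Rigo \cite{RIGO} showed that the main results of mass transportation need almost no hypotheses if couplings are only required to be finitely additive. He also characterized the existence of such couplings which are absolutely continuous with respect to a reference $P^*$. His paper ends by asking for corresponding results, in particular $\sigma$-additive ones, for couplings \emph{equivalent} to $P^*$. We show that, if $P^*$ has densities, the finitely additive and the $\sigma$-additive versions of this question have the same answer.

As in \cite{RIGO}, \emph{f.a.p.} means finitely additive probability, the word \emph{measure} is reserved for $\sigma$-additive set functions, and $P(f)=\int f\,dP$. We write $P\ll Q$ if $P$ vanishes on the $Q$-null sets, and $P\sim Q$ if $P$ and $Q$ have the same null sets.

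\subsection{The framework}
Fix $n\ge 2$ and probability spaces $(\Omega_i,\mathcal{A}_i,\mu_i)$, $i=1,\ldots,n$. Let $(\Omega,\mathcal{A})$ be the product measurable space, $\pi_i$ its projections, and $P^*$ a probability measure on $\mathcal{A}$. Let $M$ be the set of f.a.p.'s on $\mathcal{A}$ with marginals $\mu_1,\ldots,\mu_n$ and $\Gamma$ the set of its $\sigma$-additive members. Write $\oplus_if_i=\sum_if_i\circ\pi_i$. Denote by $V$ the space of measurable $v:\Omega\to\mathbb{R}$ such that $\abs{v}\le\oplus_ib_i$ for some $b_i\in L_1(\mu_i)$.

Given a linear subspace $F\subset V$, define
\begin{gather*}
K=\bigl\{P\in M:P\ll P^*\text{ and }P(f)=0\text{ for all }f\in F\bigr\},\\
K_e=\bigl\{Q\in K\cap\Gamma:Q\sim P^*\bigr\}.
\end{gather*}
Plain couplings correspond to $F=\{0\}$. Martingale couplings correspond to $\Omega_i=\mathbb{R}^d$, marginals with finite first moments, and
\begin{equation}\label{mart}
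F=\Bigl\{\,\sum_{i<n}g_i(\pi_1,\ldots,\pi_i)\cdot(\pi_{i+1}-\pi_i):g_i\text{ bounded, Borel, }\mathbb{R}^d\text{-valued}\Bigr\}.
\end{equation}
(We omit the normalization $P(\pi_1)=0$ of \cite{RIGO}, which only concerns $\mu_1$.)

The \emph{superhedging price} of $v\in V$ is
$$\rho(v)=\inf\Bigl\{\,\sum_i\mu_i(f_i):f_i\in L_1(\mu_i),\ f\in F,\ \oplus_if_i+f\ge v\ \ P^*\text{-a.s.}\Bigr\}.$$
Since $P(v)\le\rho(v)$ for $P\in K$, a necessary condition for $K_e\ne\emptyset$ is
\begin{equation}\label{nfl}
\rho(1_B)>0\quad\text{whenever }B\in\mathcal{A}\text{ and }P^*(B)>0.
\end{equation}
In financial terms, \eqref{nfl} excludes free lunches with vanishing risk.

\subsection{Content of this paper}
Call $P^*$ \emph{pairwise dominated} if, for all $i\ne j$, the law of $(\pi_i,\pi_j)$ under $P^*$ is absolutely continuous with respect to a product of two $\sigma$-finite measures. Consider constraints of the form $E(\psi_i\mid\pi_i)=0$, that is,
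\begin{equation}\label{cond}
F=\Bigl\{\,\sum_ig_i(\pi_i)\cdot\psi_i:g_i:\Omega_i\to\mathbb{R}^d\text{ bounded and measurable}\Bigr\},
\end{equation}
where $\psi_i:\Omega\to\mathbb{R}^d$ are any functions with components in $V$. This covers plain couplings for all $n$ and martingale couplings for $n=2$.

The main result (Theorem \ref{main}) states that, in this setting,
$$\text{condition \eqref{nfl}}\quad\Longleftrightarrow\quad P\sim P^*\text{ for some }P\in K\quad\Longleftrightarrow\quad K_e\ne\emptyset.$$
Moreover, $K_e$ is then dense in $K$ and satisfies Kantorovich duality. No topology is involved, and the densities need not be bounded or positive. It follows that \eqref{nfl} characterizes the existence of an equivalent martingale measure with given marginals, for all $n$ and $d$, whenever $P^*$ is a Markov chain with transition densities (Corollary \ref{ftap}). Examples \ref{ex1} and \ref{ex2} show that domination and the Markov property cannot be omitted.

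It is equivalence that forces $\sigma$-additive solutions to exist. To see this, we adapt \cite[Ex.~5]{RIGO}. Let $F=\{0\}$, let $\mu_1=\mu_2$ be uniform on $[0,1]$, and let $P^*$ be uniform on $\{\pi_1>\pi_2\}$. Any setwise cluster point of the uniform laws on $\{0<\pi_1-\pi_2<1/k\}$ belongs to $K$. Yet $K\cap\Gamma=\emptyset$, because $Q(\pi_1-\pi_2)=0$ for $Q\in\Gamma$. In this example, the sets $\{\pi_1-\pi_2>1/k\}$ have price $0$ while their union has price $1$. Theorem \ref{ac} shows that, for plain couplings and one-step real martingales with a reference density, this is the only obstruction: if $K\ne\emptyset$, then $K\cap\Gamma\ne\emptyset$ exactly when the sets of price $0$ are stable under countable unions.

We now compare these results with earlier work. On finite spaces, the sufficiency of \eqref{nfl} is linear programming duality; for two marginals, see Brualdi \cite{BRU}. Kellerer \cite{KEL} and Strassen \cite{STR} characterized the existence of couplings whose density has a given integrable bound, a case in which weak compactness is available. The problem with $Q\ll P^*$ or $Q\sim P^*$ is studied in \cite{BPRS}, and equivalent martingale f.a.p.'s in \cite{BPR13}, \cite{BPR15}. Theorem 9 of \cite{RIGO} gives a $\sigma$-additive martingale coupling $Q\ll P^*$ when $P^*$ has compact support and at most one non-discrete marginal. In work on entropy minimization, the existence of an equivalent coupling is usually a hypothesis; see e.g.\ \cite{BLN}.

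The Kreps--Yan theorem \cite{DS} gives a general criterion in terms of the weak* closure of the cone of superhedgeable claims. Without marginal constraints the closure is not needed, by the theorem of Dalang, Morton and Willinger \cite{DMW}. With marginal constraints the usual argument breaks down, since the space of semi-static outcomes need not be closed \cite{ALS}. Closedness under a.s.\ convergence is recovered in \cite{NWZ} in important cases, but the limiting options may be non-integrable and so have no price. R\'asonyi \cite{RAS} obtains a common pricing measure for infinitely many options under an additional assumption. To our knowledge, the sufficiency of \eqref{nfl} is new even for plain couplings and $P^*$ uniform on a measurable subset of $[0,1]^3$.

Our proof takes no limits of hedging strategies. It replaces a finitely additive coupling, piece by piece, by measures. Lemma \ref{exchange} makes the error of each replacement \emph{uniformly} small, and Lemmas \ref{core}--\ref{fredholm} allow a $\sigma$-additive part of the coupling to absorb such errors. A coupling is also used to absorb errors in \cite{MW}, where its density is assumed to be bounded above and away from zero.

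\section{Preliminaries}

A \emph{charge} is a finite, non-negative, finitely additive function on $\mathcal{A}$. If $P$ is a charge and $w$ is bounded and measurable, $wP$ denotes the set function $A\mapsto P(w1_A)$. A \emph{box} is a set $G=\prod_iG_i$ with $G_i\in\mathcal{A}_i$. In the first two subsections, $P^*$ and $F$ are arbitrary.

\subsection{Finitely additive duality}
For measurable $c:\Omega\to[0,\infty]$, the integral is $P(c)=\sup_kP(c\wedge k)$; see \cite{BRBR}. Thus $P((c-k)^+)\to0$ if $P(c)<\infty$. Note also that
\begin{equation}\label{ui}
0\le v-v\wedge k\le\oplus_i(b_i-k/n)^+\quad\text{if }0\le v\le\oplus_ib_i.
\end{equation}
Give $M$ the topology of setwise convergence, in which it is compact. By \eqref{ui}, for $v\in V$, the map $P\mapsto P(v)$ is a uniform limit of continuous maps on $M$. Hence $K$ is compact and convex.

The next lemma is a standard use of the Hahn--Banach theorem; compare \cite{EKSO} and \cite[Theo.~3]{RIGO}.

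\begin{lem}\label{hb}
For $v\in V$, one has $\rho(v)=\max_{P\in K}P(v)$, where $\max\emptyset=-\infty$.
\end{lem}

\begin{proof}
The inequality $\ge$ is clear, so suppose $\rho(v)>-\infty$. Since $\rho$ is subadditive and $\rho<\infty$, it is then a finite sublinear functional on $V$. Take a linear $\ell\le\rho$ with $\ell(v)=\rho(v)$. This $\ell$ is positive, vanishes on $F$ and on the $P^*$-null functions, and satisfies $\ell(\oplus_if_i)=\sum_i\mu_i(f_i)$. Define $P(A)=\ell(1_A)$. Then $\ell$ and $P$ agree on bounded functions, and hence on $V$ by \eqref{ui}. Thus $P\in K$ and $P(v)=\rho(v)$.
\end{proof}

\subsection{Free sets}
Call $B\in\mathcal{A}$ \emph{free} if $\rho(1_B)\le0$. By Lemma \ref{hb}, this means that $P(B)=0$ for all $P\in K$. Among the countable unions of free sets, fix one of maximal $P^*$-probability. Call it $Z$ and let
$$S=\Omega\setminus Z.$$
Every free subset of $S$ is $P^*$-null, and \eqref{nfl} amounts to $P^*(S)=1$.

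The following lemma is close to results of Rokhlin \cite{ROK} and Kardaras \cite{KAR}. The minimax argument is that of Rainwater's lemma \cite{RAI}.

\begin{lem}\label{res}
If $K\ne\emptyset$, there are $P_0\in K$ and a measure $R\le P_0$ such that $R\sim1_SP^*$. In particular, \eqref{nfl} holds if and only if $P\sim P^*$ for some $P\in K$.
\end{lem}

\begin{proof}
Let $\mathcal{R}$ be the set of measures which lie below some member of $K$. They are absolutely continuous with respect to $P^*$ and vanish on $Z$. Since $\mathcal{R}$ is stable under countable convex combinations, some $R\in\mathcal{R}$ maximizes $P^*(dR/dP^*>0)$. All members of $\mathcal{R}$ then vanish on $B=S\cap\{dR/dP^*=0\}$. We must show that $P^*(B)=0$.

For $P\in K$, the lattice infimum $P\wedge P^*$ is $\sigma$-additive and so belongs to $\mathcal{R}$. Hence
$$\inf_{C\subset B}\bigl\{P(C)+P^*(B\setminus C)\bigr\}=(P\wedge P^*)(B)=0.$$
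The expression $P(g)+P^*(1_B-g)$ is affine in $g$, and affine and continuous in $P\in K$. By the minimax theorem, there are measurable functions $0\le g_k\le1_B$ with
$$\max_{P\in K}P(g_k)+P^*(1_B-g_k)\le2^{-k}.$$
Each set $\bigcap_{k\ge j}\{g_k>1/2\}$ is a free subset of $S$, and is therefore $P^*$-null. Since $g_k\to1_B$ $P^*$-a.s., these sets cover $B$ up to a null set.
\end{proof}

\subsection{The constraint operator}\label{op}
Here and in Subsection \ref{lemmas}, $P^*$ is pairwise dominated, $F$ is given by \eqref{cond}, and $K\ne\emptyset$. Given any pair $(P_0,R)$ as in Lemma \ref{res}, there is a measure $\lambda$ such that
\begin{gather}
\lambda\ll P^*,\qquad P\ll\lambda\text{ for all }P\in K,\qquad 1_SP^*\sim1_S\lambda\le P_0,\label{lam1}\\
\lambda\circ(\pi_i,\pi_j)^{-1}\le\mu_i\otimes\mu_j\quad\text{for all }i\ne j.\label{lam2}
\end{gather}
Indeed, let $N_i$ be a $\mu_i$-null set carrying the $\mu_i$-singular part of $P^*\circ\pi_i^{-1}$, and let $N=\bigcup_i\{\pi_i\in N_i\}$. All members of $M$ vanish on $N$, and $\lambda'=R+1_{Z\setminus N}P^*$ is equivalent to $1_{\Omega\setminus N}P^*$. The law of $(\pi_i,\pi_j)$ under $\lambda'$ is dominated by a product, and its marginals are dominated by $\mu_i$ and $\mu_j$. Discarding the singular parts of the two factors, we see that it has a finite density $p_{ij}$ with respect to $\mu_i\otimes\mu_j$. It suffices to take $d\lambda/d\lambda'=\prod_{i<j}(1+p_{ij}(\pi_i,\pi_j))^{-1}$.

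Let $m=d+1$ and $\phi_i=(1,\psi_i):\Omega\to\mathbb{R}^m$. Call a charge $P$ \emph{tame} if its marginals are bounded by multiples of the $\mu_i$. In this case, by \eqref{ui}, the additive set function $B\mapsto P(\phi_i\,1_B(\pi_i))$ tends to $0$ with $\mu_i(B)$. So it has a density $T_iP\in L_1(\mu_i;\mathbb{R}^m)$. Put $T=(T_1,\ldots,T_n)$ and extend $T$ linearly to differences of tame charges. A tame charge $P\ll P^*$ belongs to $K$ if and only if $T_iP=(1,0)$ for all $i$.

For $n$-tuples $u,e$ of functions $u_i,e_i:\Omega_i\to\mathbb{R}^m$, write
$$\langle u,e\rangle=\sum_i\mu_i(u_i\cdot e_i),\qquad T^*u=\sum_iu_i(\pi_i)\cdot\phi_i.$$
Then $\langle u,TP\rangle=P(T^*u)$ if $u$ is bounded. We use the norms $\norm{e}_1=\sum_i\mu_i(\abs{e_i})$, $\norm{e}_2=\langle e,e\rangle^{1/2}$ and $\norm{e}_\infty=\max_i\operatorname{ess\,sup}\abs{e_i}$.

Finally, for $E\in\mathcal{A}$, disintegrate the law of $(\pi_i,\phi_i)$ under $1_E\lambda$ as $\mu_i(dx)\,\nu_i^E(x,dv)$. Here $\nu_i^E$ is a sub-probability kernel from $\Omega_i$ to $\mathbb{R}^m$. Let $L_i^E(x)$ be the smallest linear subspace carrying $\nu_i^E(x,\cdot)$. Thus $\phi_i\in L_i^E(\pi_i)$ $\lambda$-a.e.\ on $E$. If $\phi_i$ is bounded on $E$, then $L_i^E(x)$ is the range of the matrix
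$$D_i^E(x)=\int vv^{\top}\,\nu_i^E(x,dv).$$

\section{Equivalent couplings}

\subsection{Three lemmas}\label{lemmas}
By a separation argument, a charge can be replaced by a measure at the expense of a small $L_1$-error in the constraints. The first lemma makes the error uniformly small, by leaving a small part of the charge in place.

\begin{lem}\label{exchange}
Suppose the $\phi_i$ are bounded on $C\in\mathcal{A}$. Let $P\ll\lambda$ be a charge which vanishes off $C$ and satisfies $P\circ\pi_i^{-1}\le\mu_i$ for all $i$. Let $c:\Omega\to[0,\infty]$ be measurable with $P(c)<\infty$, and let $\eta\in(0,1)$. Then there are a measurable $w:\Omega\to[0,1]$ and a measure $Q$, with a bounded $\lambda$-density vanishing off $C$, such that
$$P(1-w)\le\eta,\qquad\norm{T(Q-wP)}_\infty\le\eta,\qquad Q(c)\le(wP)(c)+\eta.$$
\end{lem}

\begin{proof}
Since $P(c=\infty)=0$, we may assume $c<\infty$ on $C$. Consider the convex cone of pairs $(TQ,t)$, where $Q$ is a measure with a bounded $\lambda$-density vanishing off $C$ and $Q(c)\le t<\infty$. A continuous linear functional on $\prod_iL_1(\mu_i;\mathbb{R}^m)\times\mathbb{R}$ is a pair $(u,a)$ with $u$ bounded. If it is non-negative on the cone, then $a\ge0$ and $T^*u+ac\ge0$ $\lambda$-a.e.\ on $C$. This implies $\langle u,TP\rangle+aP(c)\ge0$. Hence $(TP,P(c))$ is in the closure of the cone. So, for each $\delta>0$, there is a measure $Q_0$ of the above type with
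$$\norm{T(Q_0-P)}_1\le\delta\quad\text{and}\quad Q_0(c)\le P(c)+\delta.$$

Let $\beta$ bound all the $\abs{\phi_i}$ on $C$, and fix an integer $s\ge6\beta/\eta$. Define decreasing boxes $G^l=\prod_iG_i^l$ by $G^0=\Omega$ and
$$e^l=T\bigl(1_{G^l}(Q_0-P)\bigr),\qquad G_i^{l+1}=G_i^l\cap\bigl\{\abs{e_i^l}\le\eta/2\bigr\}.$$
Let $a_l=\sum_i\mu_i(\Omega_i\setminus G_i^l)$. The first coordinate of $T_i$ is the $i$-th marginal density, so $P(\Omega\setminus G^l)\le a_l$ and $Q_0(\Omega\setminus G^l)\le a_l+\delta$. Therefore
$$\norm{e^l}_1\le\delta+n\beta(2a_l+\delta)\quad\text{and}\quad a_{l+1}\le a_l+(2/\eta)\norm{e^l}_1.$$
As $a_0=0$, it follows that $a_s\le b\,\delta$, where $b$ depends only on $n$, $\beta$, $\eta$ and $s$. Put
$$w=\frac1s\sum_{l=1}^s1_{G^l}\quad\text{and}\quad Q=wQ_0.$$

On $G_i^1$, the $i$-th marginal density of $Q_0$ is at most $2$. Hence, for $l\ge1$ and up to null sets,
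$$e_i^l=0\text{ off }G_i^l,\qquad\abs{e_i^l}\le3\beta\text{ on }G_i^l,\qquad\abs{e_i^l}\le\eta/2\text{ on }G_i^{l+1}.$$
A point belongs to $G_i^l\setminus G_i^{l+1}$ for at most one $l$. Consequently,
$$\norm{T(Q-wP)}_\infty=\Bigl\lVert\frac1s\sum_{l=1}^se^l\Bigr\rVert_\infty\le\frac\eta2+\frac{3\beta}s\le\eta.$$
Finally, $P(1-w)\le b\,\delta$ and, for every $k$,
$$Q(c)\le P(c)+\delta\le(wP)(c)+kb\,\delta+P((c-k)^+)+\delta.$$
It remains to choose $k$ large and then $\delta$ small.
\end{proof}

Call $E\in\mathcal{A}$ a \emph{core} if the $\phi_i$ are bounded on $E$ and there is $\kappa>0$ such that, for all $i$ and $\mu_i$-almost all $x$, every non-zero eigenvalue of $D_i^E(x)$ is at least $\kappa$. We construct cores by pruning. The procedure is modelled on the extraction of a subgraph of large minimum degree, and is related to the outlier removal of \cite{DV}.

\begin{lem}\label{core}
Let $A\in\mathcal{A}$ and $\epsilon>0$. There are a core $E\subset A$ and a box $G$ such that $\sum_i\mu_i(\Omega_i\setminus G_i)\le\epsilon$, the $\phi_i$ are bounded on $G$, and $L_i^E=L_i^A$ on $G_i$ for all $i$.
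\end{lem}

\begin{proof}
We first find cores $E\subset A$ with $\lambda(A\setminus E)$ arbitrarily small. For this purpose, we may assume that all the $\abs{\phi_i}$ are bounded on $A$ by some $\beta\ge1$.

Fix $\delta\in(0,1)$. Let $\gamma_r(v_1,\ldots,v_r)=\det(v_j\cdot v_k)_{j,k\le r}$ be the Gram determinant. If $t>0$ is small enough, each of the sets
$$B_i=\bigl\{x:\nu_i^A(x,\cdot)^{\otimes r}(0<\gamma_r<t)>\delta^m/2\text{ for some }r\le m\bigr\}$$
satisfies $\mu_i(B_i)\le\delta$. Let $E_0=A\setminus\bigcup_i\{\pi_i\in B_i\}$.

Say that $x\in\Omega_i$ is \emph{thin} for a set $E$ if there is $a\in\mathbb{R}^m$ with
\begin{equation}\label{thin}
0<\nu_i^E\bigl(x,\{v:a\cdot v\ne0\}\bigr)<\delta.
\end{equation}
Given $E_k$, let $i\equiv k$ modulo $n$. The pairs $(x,a)$ satisfying \eqref{thin} for $E_k$ form a set in $\mathcal{A}_i\otimes\mathcal{B}(\mathbb{R}^m)$. The projection of such a set is measurable for the $\mu_i$-completion, and the set admits a selection which is measurable for the completion \cite[Theos.~III.22--23]{CV}. So there is a measurable $a:\Omega_i\to\mathbb{R}^m$ such that, up to a null set, $a(x)$ satisfies \eqref{thin} if $x$ is thin and $a(x)=0$ otherwise. Define
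$$E_{k+1}=E_k\cap\{a(\pi_i)\cdot\phi_i=0\}\quad\text{and}\quad E=\bigcap_kE_k.$$

At this step, $\dim L_i^{E_k}(x)$ drops for almost every thin $x$, and the $\lambda$-mass removed is at most $\delta$ times the measure of the thin points. The dimensions never increase and are at most $m$. Hence $\lambda(A\setminus E)\le n\delta+nm\delta$. Moreover, $\nu_i^{E_k}(x,\cdot)$ decreases to $\nu_i^E(x,\cdot)$ for almost all $x$. If such an $x$ is thin for $E$, it is thin for $E_k$ for all large $k$. Since a dimension cannot drop infinitely often, almost no $x$ is thin for $E$.

For almost every $x\in B_i$, one has $D_i^E(x)=0$. Take $x\notin B_i$, outside the exceptional null sets, and suppose $r=\dim L_i^E(x)\ge1$. Write $\nu=\nu_i^E(x,\cdot)$. Given fewer than $r$ vectors, some non-zero $a\in L_i^E(x)$ is orthogonal to all of them. Since $x$ is not thin, $\nu$ gives mass at least $\delta$ to the complement of their span. Thus $\nu^{\otimes r}(\gamma_r>0)\ge\delta^m$, and so $\nu^{\otimes r}(\gamma_r\ge t)\ge\delta^m/2$. By the Cauchy--Binet formula, the product of the non-zero eigenvalues of $D_i^E(x)$ equals
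$$\frac1{r!}\int\gamma_r\,d\nu^{\otimes r}\ge\frac{t\,\delta^m}{2\,m!}.$$
All eigenvalues are at most $\beta^2$. Hence $E$ is a core.

Return now to the original $A$, and take cores $E^k\subset A$ with $\sum_k\lambda(A\setminus E^k)<\infty$. For almost every $x$, the measures $\nu_i^{E^k}(x,\cdot)$ lie below $\nu_i^A(x,\cdot)$ and converge to it in total variation. The corresponding integrals of $vv^\top/\abs{v}^2$ converge too. Since the rank is lower semicontinuous, $L_i^{E^k}(x)=L_i^A(x)$ for all large $k$. Choose $b_j\in L_1(\mu_j)$ with $\abs{\phi_i}\le\oplus_jb_j$ for all $i$. Then $E=E^k$ and $G_i=\{L_i^{E^k}=L_i^A,\ b_i\le k\}$ have the required properties for large $k$.
\end{proof}

On a core, the constraints can be solved with uniform bounds, apart from finitely many linear conditions. The use of compact operators for such a purpose is familiar from additive regression \cite{BF} and from the Schr\"odinger system \cite{CL}. Define
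\begin{gather*}
H_E=\bigl\{u:\norm{u}_2<\infty\text{ and }u_i(x)\in L_i^E(x)\text{ for all }i\text{ and almost all }x\bigr\},\\
N_E=\bigl\{u\in H_E:T^*u=0\ \lambda\text{-a.e.\ on }E\bigr\}.
\end{gather*}

\begin{lem}\label{fredholm}
If $E$ is a core, $N_E$ is a finite-dimensional space of bounded functions. Moreover, there is a constant $b$ such that every bounded $e\in H_E$ orthogonal to $N_E$ can be written as $e=T(h\lambda)$ with $\abs{h}\le b\,\norm{e}_\infty1_E$.
\end{lem}

\begin{proof}
Let $\Lambda$ be the bounded self-adjoint operator on the Hilbert space $H_E$ defined by $\langle\Lambda u,u'\rangle=\int_ET^*u\;T^*u'\,d\lambda$. Its kernel is $N_E$. Expanding the product gives $\Lambda=D+J$, where
$$(Du)_i(x)=D_i^E(x)\,u_i(x),\qquad(Ju)_i(x)=\sum_{j\ne i}\int k_{ij}(x,y)\,u_j(y)\,\mu_j(dy).$$
Here $k_{ij}$ is the $\mu_i\otimes\mu_j$-density of the image of $1_E\,\phi_i\phi_j^\top\lambda$ under $(\pi_i,\pi_j)$. Its range at almost every $(x,y)$ lies in $L_i^E(x)$, and it is bounded by \eqref{lam2}. Hence $J$ is a Hilbert--Schmidt operator on $H_E$ and $\norm{Ju}_\infty\le b_1\norm{u}_2$ for some $b_1$.

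Since $E$ is a core, $D$ is invertible on $H_E$, with $\abs{(D^{-1}u)_i}\le\abs{u_i}/\kappa$. So $\Lambda$ is a self-adjoint Fredholm operator. Therefore $\dim N_E<\infty$, and each $e\perp N_E$ equals $\Lambda u$ for some $u$ with $\norm{u}_2\le b_2\norm{e}_2$. From $u=D^{-1}(e-Ju)$ we get $\norm{u}_\infty\le b_3\norm{e}_\infty$, and we take $h=1_E\,T^*u$. Likewise, $u=-D^{-1}Ju$ is bounded if $u\in N_E$.
\end{proof}

\subsection{Results}
We can now prove the main theorem.

\begin{thm}\label{main}
Let $P^*$ be pairwise dominated and let $F$ be given by \eqref{cond}. The following statements are equivalent:
\begin{itemize}
\item[(a)] condition \eqref{nfl} holds;
\item[(b)] there is a f.a.p.\ $P\in K$ such that $P\sim P^*$;
\item[(c)] there is a probability measure $Q\in K$ such that $Q\sim P^*$.
\end{itemize}
If they hold, $K_e$ is dense in $K$. Moreover,
\begin{equation}\label{dual}
\inf_{Q\in K_e}Q(c)=\min_{P\in K}P(c)=\sup\,\sum_i\mu_i(f_i)
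\end{equation}
for every measurable $c:\Omega\to[0,\infty]$ for which the left-hand side is finite. The $\sup$ is over those $f_i\in L_1(\mu_i)$ such that $\oplus_if_i+f\le c$ $P^*$-a.s.\ for some $f\in F$.
\end{thm}

\begin{proof}
Clearly (c) implies (b), and (b) is equivalent to (a) by Lemma \ref{res}. Assume (a), so that we can take $S=\Omega$. To prove (c), let $c=0$ and take any $(P_0,R)$ from Lemma \ref{res}. To prove \eqref{dual}, let $P_0=R$ be a member of $K_e$ with finite cost. In both cases, Subsection \ref{op} provides $\lambda$ with
$$P^*\sim\lambda\le P_0\quad\text{and}\quad P_0(c)<\infty.$$

\smallskip
\noindent\emph{Step 1: errors on a box can be absorbed.} Let $E$ and $G$ be given by Lemma \ref{core} with $A=\Omega$. We claim that there is $b\ge1$ with the following property. If $\Delta$ is a difference of two tame charges which vanish off $G$ and on the $\lambda$-null sets, then
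\begin{equation}\label{absorb}
T\Delta=T(h\lambda)\quad\text{for some }h\text{ with }\sup\abs{h}\le b\,\norm{T\Delta}_\infty.
\end{equation}

Let $e=T\Delta$. It is bounded, because the $\phi_i$ are bounded on $G$. Also,
\begin{equation}\label{orth}
\langle u,e\rangle=0\quad\text{if }u\text{ is bounded and }T^*u=0\ \lambda\text{-a.e.\ on }G.
\end{equation}
Almost everywhere on $G$, one has $\phi_i\in L_i^\Omega(\pi_i)=L_i^E(\pi_i)$. Hence \eqref{orth} applies when $u_i(x)$ is the component of $e_i(x)$ orthogonal to $L_i^E(x)$. This shows that $e\in H_E$. In particular, $T(h\lambda)\in H_E$ for each $h$ in the space $B(G)$ of bounded measurable functions vanishing off $G$.

Let $\Pi$ be the orthogonal projection onto $N_E$ and $W=\{\Pi T(h\lambda):h\in B(G)\}$. If $u\in N_E$ is orthogonal to $W$, then $T^*u=0$ $\lambda$-a.e.\ on $G$, and \eqref{orth} gives $\langle u,e\rangle=0$. As $N_E$ has finite dimension, $\Pi e\in W$. Fix finitely many members of $B(G)$ whose images form a basis of $W$. A linear combination $h'$ of them satisfies $\Pi T(h'\lambda)=\Pi e$ and $\sup\abs{h'}\le b'\norm{e}_\infty$, with $b'$ independent of $e$. Applying Lemma \ref{fredholm} to $e-T(h'\lambda)$ proves \eqref{absorb}.

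\smallskip
\noindent\emph{Step 2: exhaustion.} Fix $P\in K$ with $P(c)<\infty$, and fix $\epsilon\in(0,1)$. Then
$$P_1=(1-\epsilon)P+\epsilon\,(P_0-\lambda)$$
is a charge, $P_1(c)<\infty$ and $P_1+\epsilon\lambda\in K$.

Suppose a charge $P_k\le P_1$ has been defined. Take a box $G$ as in Step 1 with $\sum_i\mu_i(\Omega_i\setminus G_i)\le2^{-k}$, and let $b$ be its constant. Apply Lemma \ref{exchange} to $1_GP_k$, with $C=G$ and $\eta=\epsilon\,2^{-k-1}/b$. This gives a function $w$ and a measure $Q_k\ll\lambda$. Put $P_{k+1}=(1-w1_G)P_k$. Then
$$P_{k+1}(\Omega)\le2^{1-k}\quad\text{and}\quad Q_k(c)\le P_k(c)-P_{k+1}(c)+\epsilon\,2^{-k}.$$
By \eqref{absorb}, applied to $\Delta=w1_GP_k-Q_k$, there is $h_k$ such that
$$T(P_k-P_{k+1})=T(Q_k+h_k\lambda)\quad\text{and}\quad\sup\abs{h_k}\le\epsilon\,2^{-k-1}.$$
It follows that, for every $k$,
$$P_{k+1}+\sum_{j\le k}Q_j+\Bigl(\epsilon+\sum_{j\le k}h_j\Bigr)\lambda$$
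is a charge which vanishes on the $P^*$-null sets and has the same image under $T$ as $P_1+\epsilon\lambda$. So it belongs to $K$. In particular, $\sum_jQ_j(\Omega)\le1$. These charges converge setwise to the \emph{measure}
$$Q=\sum_jQ_j+\Bigl(\epsilon+\sum_jh_j\Bigr)\lambda.$$
Since $K$ is closed and $Q\ge\epsilon\lambda/2$, we obtain $Q\in K_e$. This proves (c). Furthermore,
$$Q(c)\le P_1(c)+\epsilon+2\epsilon\,\lambda(c)\le P(c)+\epsilon+3\epsilon\,P_0(c),$$
and hence $\inf_{K_e}Q(c)=\inf_KP(c)$.

\smallskip
\noindent\emph{Step 3: density and duality.} The last equality applies to all non-negative simple $c$, and so to all simple $c$. Since $K_e$ is convex, the separation theorem in $\mathbb{R}^{\mathcal{A}}$ shows that it is dense in $K$. Next, the continuous maps $P\mapsto P(c\wedge k)$ increase to $P\mapsto P(c)$ on the compact set $K$. So the infimum over $K$ is attained and, by Lemma \ref{hb},
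$$\min_{P\in K}P(c)=\sup_k\,\min_{P\in K}P(c\wedge k)=\sup_k\bigl\{-\rho(-(c\wedge k))\bigr\}.$$
This is at most the $\sup$ in \eqref{dual}. The reverse inequality follows by integration.
\end{proof}

Since only pairs of coordinates need a density, $P^*$ may be singular with respect to every product measure. For instance, let $U\subset\mathbb{R}^2$ be a Borel set of positive area and $\theta_1,\ldots,\theta_n$ pairwise non-parallel vectors. Let $P^*$ be the image under $z\mapsto(\theta_i\cdot z)_{i\le n}$ of a law equivalent to Lebesgue measure on $U$. By Theorem \ref{main}, there is a probability density which is positive exactly on $U$ and has projections $\mu_1,\ldots,\mu_n$ if and only if
$$\inf\Bigl\{\,\sum_i\mu_i(f_i):f_i\in L_1(\mu_i),\ \sum_if_i(\theta_i\cdot z)\ge1_B(z)\text{ for a.e.\ }z\in U\Bigr\}>0$$
for each Borel $B\subset U$ of positive area. In the same way, one can prescribe the laws of two exchange rates and of their ratio.

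We turn to the fundamental theorem of asset pricing with given marginals.

\begin{cor}\label{ftap}
Let $\Omega_i=\mathbb{R}^d$, let the $\mu_i$ have finite first moments, and let $F$ be given by \eqref{mart}. Suppose $P^*$ is equivalent to the law of a Markov chain whose transition kernels have the form $p_i(x,y)\,\sigma_i(dy)$, with $\sigma_i$ a $\sigma$-finite measure. The following statements are equivalent:
\begin{itemize}
\item[(a)] condition \eqref{nfl} holds;
\item[(b)] there is a martingale f.a.p.\ $P\sim P^*$ with marginals $\mu_1,\ldots,\mu_n$;
\item[(c)] there is a martingale probability measure $Q\sim P^*$ with marginals $\mu_1,\ldots,\mu_n$.
\end{itemize}
\end{cor}

\begin{proof}
Only (a)$\Rightarrow$(c) needs proof, and we may assume that $P^*$ is Markov. Fix $i<n$. The law $P_i^*$ of $(\pi_i,\pi_{i+1})$ under $P^*$ is dominated by a product. A superhedge for the one-step problem with data $(\mu_i,\mu_{i+1},P_i^*)$ is also a superhedge for the whole problem. So the one-step problem satisfies \eqref{nfl}. Theorem \ref{main}, with $\psi_1(x,y)=y-x$ and $\psi_2=0$, gives a $\sigma$-additive martingale coupling $Q_i\sim P_i^*$ of $\mu_i$ and $\mu_{i+1}$.

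In particular, $\mu_i\sim P^*\circ\pi_i^{-1}$, and the kernels of $Q_i$ and $P_i^*$ are equivalent at $\mu_i$-almost every point. The Markov chain with initial law $\mu_1$ and the kernels of $Q_1,\ldots,Q_{n-1}$ satisfies (c).
\end{proof}

\subsection{Two examples}
In each example, some $P\in K$ is equivalent to $P^*$, so that \eqref{nfl} holds, and yet $K\cap\Gamma=\emptyset$. We denote by $\tau$ a random integer taking the value $k\ge1$ with probability $2^{-k}$.

\begin{ex}\label{ex1}
Domination cannot be omitted from Theorem \ref{main}, even if $n=2$ and $F=\{0\}$. Let $\Omega_1=\Omega_2=\mathbb{Z}^{\mathbb{N}}$. Let $X=(X_j)_{j\ge1}$ be independent of $\tau$, with independent coordinates and $X_j$ uniform on $\{1,\ldots,2^j\}$. For $k\le\infty$, let $s_k$ add $1$ to each of the first $k$ coordinates. The laws of $s_kX$ and $s_\infty X$ differ by at most $2^{-k}$ on every measurable set.

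Let $P^*$ be the law of $(X,s_\tau X)$ and $P_\infty$ a setwise cluster point of the laws of $(X,s_kX)$ as $k\to\infty$. Then $P_\infty\ll P^*$, and the marginals of $P_\infty$ are the laws of $X$ and $s_\infty X$. Hence $P=(P^*+P_\infty)/2$ is equivalent to $P^*$ and has $\sigma$-additive marginals, which we take as $\mu_1$ and $\mu_2$.

For $P^*$-almost every $(x,y)$, the differences $y_j-x_j$ lie in $\{0,1\}$ and tend to $0$. So their expectations tend to $0$ under every probability measure $Q\ll P^*$. Under any $Q\in\Gamma$, however, these expectations are at least $1/2$.
\end{ex}

\begin{ex}\label{ex2}
The Markov property cannot be omitted from Corollary \ref{ftap}, even if $d=1$, $n=3$ and $P^*$ has a Lebesgue density. Let $X_1$ be uniform on $(-1,1)$ and independent of $\tau$. Write $\eta_k=2^{-k}$ and $p_k=3\eta_k/(20k+3\eta_k)$. Given $\tau=k$, let $X_1$ and the following two increments be independent:
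\begin{itemize}
\item $X_2-X_1$ is uniform on $\{t:\eta_k<\abs{t}<2\eta_k\}$;
\item $X_3-X_2$ is uniform on $(-10k-1,-10k+1)$ with probability $p_k$, and uniform on $(\eta_k,2\eta_k)$ otherwise.
\end{itemize}
Let $P^*$ be the law of $(X_1,X_2,X_3)$. It is a martingale law with a density, and $\tau$ is a function of the first two coordinates.

Let $P_\infty$ be a cluster point of $P^*(\,\cdot\mid\tau=k,\ \pi_3>\pi_2)$ as $k\to\infty$. Then $P_\infty\ll P^*$, its marginals are uniform on $(-1,1)$, and $P_\infty(\abs{\pi_{i+1}-\pi_i})=0$. Thus $P=(P^*+2P_\infty)/3$ is a martingale f.a.p.\ equivalent to $P^*$. Let $\mu_1,\mu_2,\mu_3$ be its marginals.

Suppose $Q\in K\cap\Gamma$, and let $q=Q(\pi_3<\pi_2\mid\pi_1,\pi_2)$. On $\{\tau=k\}$, the martingale property gives $q\,(10k+1)\ge(1-q)\,\eta_k$, whence $q\ge p_k/2$. Up to a $P^*$-null set, $\{\tau=k,\ \pi_3<\pi_2\}$ is the event $\{\abs{\pi_3+10k}<3\}$, whose probability is prescribed by $\mu_3$. Therefore
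$$Q(\tau=k)\,p_k/2\le2^{-k}p_k/3.$$
Dividing by $p_k/2$ and summing over $k$ yields $1\le2/3$, a contradiction.
\end{ex}

\section{Existence of absolutely continuous couplings}

Under the assumptions of Theorem \ref{main}, $K\cap\Gamma\ne\emptyset$ if and only if \eqref{nfl} holds with $P^*(\,\cdot\mid A)$ in place of $P^*$, for some $A$ with $P^*(A)>0$. In the two basic cases there is no need to search for $A$, because one can take $A=S$.

We use an elementary fact. Let $\Omega=\mathbb{R}^n$ and $P\in M$, and let $G$ be a box all of whose sides but one are countable. Then $1_GP$ is $\sigma$-additive. Indeed, on each line of $G$ parallel to the remaining axis, $P$ is bounded by the corresponding marginal, and finitely many such lines carry all but an arbitrarily small part of the mass.

\begin{thm}\label{ac}
Let $P^*$ be absolutely continuous with respect to a product of $n$ $\sigma$-finite measures. Suppose that either
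\begin{itemize}
\item[(A)] $F=\{0\}$, or
\item[(B)] $n=2$, $\Omega_1=\Omega_2=\mathbb{R}$, the $\mu_i$ have finite means and $F$ is given by \eqref{mart}.
\end{itemize}
The following statements are equivalent:
\begin{itemize}
\item[(i)] $K\cap\Gamma\ne\emptyset$;
\item[(ii)] $\rho(1_S)=1$;
\item[(iii)] $\Omega$ is not free and every countable union of free sets is free.
\end{itemize}
If they hold, some $Q\in K\cap\Gamma$ is equivalent to $P^*(\,\cdot\mid S)$.
\end{thm}

\begin{proof}
Statement (iii) means that $K\ne\emptyset$ and $Z$ is free. Under (iii), the f.a.p.\ $P_0$ of Lemma \ref{res} is equivalent to $P^*(\,\cdot\mid S)$. Theorem \ref{main}, applied to this reference, gives (i) and the final assertion. Also, (i) implies (ii), since every $Q\in K\cap\Gamma$ vanishes on $Z$.

Assume (ii). By Lemma \ref{hb}, some $P_1\in K$ satisfies $P_1(S)=1$. Towards a contradiction, suppose $P(Z)>0$ for some $P\in K$. We use the notation of Subsection \ref{op}, with $\phi_i=(1,0)$ in case (A), and with $\phi_1(x,y)=(1,y-x)$ and $\phi_2=(1,0)$ in case (B). After averaging $P$ with $P_0$, we have $P\ge1_S\lambda/2$. Discarding singular parts as in that subsection, we see that $\lambda$ has a density $p$ with respect to $\mu_1\otimes\cdots\otimes\mu_n$.

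\smallskip
\noindent\emph{Step 1: choice of a core and a box.} Let $u_i(x)$ be the component of $(1,0)$ orthogonal to $L_i^S(x)$. Then $T^*u=0$ $\lambda$-a.e.\ on $S$, and so $\norm{u}_2^2=\langle u,TP_1\rangle=0$. Hence $(1,0)\in L_i^S(x)$ almost everywhere.

In case (B), let $Y$ be the countable set of atoms of $\mu_2$. If $L_1^S(x)$ is spanned by $(1,0)$, then $\nu_1^S(x,\cdot)$ is non-zero and comes from the single point $y=x$, so $x\in Y$. Thus $L_1^S(x)=\mathbb{R}^2$ for almost all $x\notin Y$. Moreover, $P$ is $\sigma$-additive on $\{\pi_1\in Y\}\cup\{\pi_2\in Y\}$, and so gives no mass to the part of $Z$ in this set.

By Lemma \ref{core} with $A=S$, there are therefore a core $E\subset S\cap\{p>0\}$ and a box $G$ such that $P(Z\cap G)>0$, the $\phi_i$ are bounded on $G$, and
\begin{equation}\label{span}
L_i^E(x)\text{ contains the range of }\phi_i\text{ for all }i\text{ and }x\in G_i.
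\end{equation}
In case (B), we also take $G_1$ and $G_2$ bounded and disjoint from $Y$.

\smallskip
\noindent\emph{Step 2: the form of $N_E$.} Let $\chi=1$ in case (A) and $\chi=(1,\pi_2)$ in case (B). We show that $G$ can be shrunk, keeping $P(Z\cap G)>0$, so that
\begin{equation}\label{lin}
T^*u\text{ is a linear function of }\chi\text{ on }G,\text{ for every }u\in N_E.
\end{equation}

In case (A), $T^*u=\oplus_if_i$ for some real functions $f_i$. For almost every $x\in G_i$, the section of $E$ at $x$ has positive measure, and $f_i(x)=-\sum_{j\ne i}f_j(\pi_j)$ almost everywhere on it. So $f_i(x)$ is an atom of the law of $-\sum_{j\ne i}f_j(\pi_j)$ under $\otimes_{j\ne i}\mu_j$. Hence, up to a null set, $f_i$ takes countably many values on $G_i$.

In case (B), $T^*u(x,y)=\ell_x(y)-g(y)$, where each $\ell_x$ is affine. For almost every $x$ with $L_1^E(x)=\mathbb{R}^2$, the function $\ell_x$ interpolates $g$ at $y$ and $y'$ for a set of pairs $y\ne y'$ of positive $\mu_2\otimes\mu_2$-measure. Distinct affine functions give disjoint sets of pairs. So these $\ell_x$ belong to a countable family $\mathcal{L}$. Next, almost every $(x,y)\in E$ with $y\notin Y$ satisfies $L_1^E(x)=\mathbb{R}^2$. By \eqref{span}, the section of $E$ at almost every $y\in G_2$ has positive measure. Hence, for almost every $y\in G_2$, one has $g(y)=\ell(y)$ for some $\ell\in\mathcal{L}$.

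Apply this to a finite basis of $N_E$. Up to null sets, each $G_i$ splits into countably many pieces such that \eqref{lin} holds on every product of pieces. Since the marginals of $P$ are $\sigma$-additive, one of these products meets $Z$ in positive $P$-mass. We take it as the new $G$.

\smallskip
\noindent\emph{Step 3: a $\sigma$-additive part on $Z$.} Apply Lemma \ref{exchange} to $P'=1_{Z\cap G}P$, with $C=Z\cap G$, $c=0$ and $\eta\to0$. We obtain functions $w_k$ and measures $Q_k\ll\lambda$, carried by $Z\cap G$, such that
$$P'(1-w_k)\to0\quad\text{and}\quad\norm{T(Q_k-w_kP')}_\infty\to0.$$
The marginals of $Q_k$ are at most $2\mu_i$ and converge in total variation to those of $P'$. Hence $Q_k(\chi\chi^\top)\to P'(\chi\chi^\top)$. The limit is invertible, because $P'\ne0$ and, in case (B), its second marginal has no atoms. So, for large $k$, there are vectors $t_k\to0$ such that $Q_k'=(1+t_k\cdot\chi)Q_k$ is a non-zero measure with $Q_k'(\chi)=P'(w_k\chi)$.

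Let $e^k=T(w_kP'-Q_k')$. Then $\norm{e^k}_\infty\to0$. By \eqref{span}, $e^k\in H_E$, and by \eqref{lin}, $e^k\perp N_E$. For large $k$, Lemma \ref{fredholm} gives $e^k=T(h\lambda)$ with $\abs{h}\le1_E/2$. Since $P-w_kP'\ge1_SP\ge1_S\lambda/2$, the set function
$$(P-w_kP'+h\lambda)+Q_k'$$
belongs to $K$ and lies above $Q_k'$. Thus the measure $Q_k'$ vanishes on every free set, and hence on $Z$. But $Q_k'$ is non-zero and carried by $Z$. This contradiction proves (iii).
\end{proof}

We end with two remarks on Theorem 9 of \cite{RIGO}.

First, Theorem \ref{ac} also settles the absolutely continuous martingale problem for $d=1$ and any $n$, when $P^*$ is as in Corollary \ref{ftap}. By composing kernels as in the proof of that corollary, a $\sigma$-additive martingale coupling $Q\ll P^*$ exists if and only if (ii) holds for each one-step problem. Neither discreteness nor compact support is needed.

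Second, suppose $\Omega=\mathbb{R}^n$ and all marginals of $P^*$ but one are discrete, as in \cite[Theo.~9]{RIGO}. By the fact stated before Theorem \ref{ac}, every member of $K$ is then $\sigma$-additive. So Lemma \ref{res} alone shows that \eqref{nfl} characterizes the existence of an equivalent martingale coupling, whether or not $P^*$ is Markov. Example \ref{ex2} shows that this is no longer true for continuous marginals.

\end{document}
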